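# Sparsity of Wasserstein barycenters on random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manifold is often replaced by a random geometric graph, and its geodesic distance by the hop count. Theveneau and Keriven showed that entropic Wasserstein barycenters withstand this replacement. We ask what becomes of the weights of the barycenter when no entropy is added and the inputs are spread over the graph. We first bound the number of atoms of an extreme barycenter by the tropical ranks of the cost matrices. We then prove that, away from the diagonal, the hop-count matrix of a graph with $N$ vertices and radius $h$ has tropical rank $o(N)$, and $O(N\sqrt h\log^{3/2}N)$ if the graph is dense enough. This holds in every dimension, and the exponent $1/2$ is attained on the circle. For diffuse inputs whose mass has to move, extreme hop-count barycenters therefore become mutually singular with the geodesic barycenters on the same vertices, although the two costs are uniformly close.

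## 1. Introduction

Wasserstein barycenters (WBs) [2] average probability measures by displacing their mass. On a compact Riemannian manifold, the quadratic WB has a density as soon as one input does [3]. In computations, the manifold is often known only through a neighborhood graph on $N$ sample points, and distances are estimated by counting edges. Theveneau and Keriven [1] justified this procedure for fixed supports and fixed entropic regularization $\epsilon>0$: the weights of the WB converge to those given by the true geodesic distance. For $\epsilon=0$, they obtain convergence of the optimal value only.

In this paper, we take $\epsilon=0$, let the measures use the whole graph, and ask *how many vertices the barycenter needs*. With geodesic costs, a diffuse input forces it to occupy a positive fraction of them. With hop counts, we show that a vanishing fraction carries all the mass that moves, simultaneously for all inputs. On a surface, with the radius that optimizes our bound on the distance error, $N^{6/7}$ vertices suffice up to logarithms. The cause is the randomness of the sample. Shortest paths that leave nearby vertices in similar directions tend to reach the same relays, after which the hop count cannot tell them apart.

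Unregularized WBs need not be unique. Our sparsity bounds apply to every extreme point of the set of WBs, and thus to the WB itself when it is unique or selected by a generic linear tie-break. For any other WB, each atom in excess of the bound accounts for one dimension of non-uniqueness.

**Outline.** Sec. 2 defines the barycenter problem. Sec. 3 gives a sparsity bound for arbitrary cost matrices. Sec. 4 contains the main results, on random geometric graphs. Complete proofs are in the Appendix.

**Related Work.** The standard sparsity result is due to Anderes, Borgwardt and Miller [4], see also [5]: $S$ measures with $m_s$ atoms have a WB with at most $\sum_s m_s-S+1$ atoms. This is of order $N$ in our setting, and we know of no earlier sublinear bound. We replace $m_s$ by the tropical rank of Develin, Santos and Sturmfels [6], through the support graph of optimal plans, which is studied in [7]. Bertrand and Ma [8] show that WBs on a fixed metric graph can have atoms, but only at vertices. Their edges carry mass, and they do not consider a large-graph limit.

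The convergence of hop counts to geodesic distances is treated in [9–12]. Lemma 1 below adapts the greedy routing of [10, 11]. Merging of geodesics is a classical theme in first-passage percolation [13–15]. Those results concern prescribed endpoints or directions, whereas a transport problem picks its endpoints after seeing the graph. Our Lemma 3(i) is in the spirit of the local modifications of [13, 14]. Lemma 4 uses Chatterjee's principle [16] that anti-concentration follows from a coupling with a statistically indistinguishable perturbation; see also [15].

**Notations.** The letters $c,K$ and the symbols $\lesssim,\asymp$ stand for positive constants that depend only on the manifold, the sampling law, and the fixed parameters $p,r$ below. The sample size $N$ is always large enough. Geodesic balls are written $B(x,R)$, and $\|\cdot\|$ is the ambient Euclidean norm.

## 2. Background on Wasserstein barycenters

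Take probability vectors $b_s\in\mathbb R^{m_s}$, cost matrices $C_s\in\mathbb R^{n\times m_s}$, and weights $\lambda_s>0$ of sum one, for $1\le s\le S$. A WB is a probability vector $a\in\mathbb R^n$ that solves

$$\min_{a,\pi_1,\dots,\pi_S}\ \sum_s\lambda_s\langle\pi_s,C_s\rangle,\qquad \pi_s\ge0,\quad \pi_s\mathbf 1=a,\quad \pi_s^\top\mathbf 1=b_s. \tag{1}$$

The WBs form a polytope $\mathcal B$. We write $\dim(a)$ for the dimension of the smallest face of $\mathcal B$ containing $a$, and call $a$ *extreme* if $\dim(a)=0$. Every WB is a mixture of extreme ones.

The entropic problem of [1] adds $\epsilon\sum_{s,i,j}\lambda_s\pi_{sij}\log\pi_{sij}$ to (1). Suppose that two families of costs differ entrywise by at most $\delta$. Adding their optimality conditions and using Pinsker's inequality, as in [17], gives
$$\epsilon\sum_s\lambda_s\|\pi_s-\tilde\pi_s\|_1^2\le\delta\sum_s\lambda_s\|\pi_s-\tilde\pi_s\|_1 .$$
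The entropic WBs thus satisfy $\|a-\tilde a\|_1\le\delta/\epsilon$ for supports of any size. We will see that at $\epsilon=0$ the same distance tends to its largest possible value.

## 3. Sparsity of Wasserstein barycenters

Consider entries $(i_1,j_1),\dots,(i_m,j_m)$ of a matrix $C$, in distinct rows and distinct columns. We call them a *rigid matching* if
$$\sum_l C_{i_lj_l}<\sum_l C_{i_{\sigma(l)}j_l}\qquad\text{for every permutation }\sigma\ne\mathrm{id}.$$
For a set $E$ of entries, let $\operatorname{rk}(C,E)$ be the largest size of a rigid matching contained in $E$. When $E$ contains all entries, this is the *tropical rank* $\operatorname{rk}(C)$ of [6].

**Theorem 1.** *Let $(a,\pi_1,\dots,\pi_S)$ solve (1), and let $E_s$ be a set of entries of $C_s$. Let $X$ be a nonempty set of rows such that, for all $i\in X$ and all $s$, the plan $\pi_s$ charges some $(i,j)\in E_s$. Then*
$$|X|\le\dim(a)+\sum_s\operatorname{rk}(C_s,E_s)-S+1 .$$
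*In particular, an extreme WB has at most $\sum_s\operatorname{rk}(C_s)-S+1$ atoms.*

Since $\operatorname{rk}(C_s)\le m_s$, this refines the bound of [4]. Generic matrices have full tropical rank, so any gain must come from the structure of the costs.

**Sketch of proof.** Take optimal plans with maximal supports. One edge from each connected component of such a support gives a rigid matching, so there are few components. A small change of $a$ that preserves the mass of every component keeps $a$ optimal. Counting dimensions gives the result.

## 4. Application: Random geometric graphs

Let $\mathcal M$ be a smooth, compact, connected submanifold of a Euclidean space, without boundary, with dimension $k\ge1$ and geodesic distance $d$. Let $P$ be a probability measure on $\mathcal M$ with a positive Lipschitz density. The vertex set $\mathcal V$ consists of $N$ independent samples from $P$. Two vertices are joined when $\|x-y\|\le h$, and $SP(x,y)$ is the number of edges in a shortest path. We assume throughout that $h=h_N$ satisfies
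$$h\log N\to0,\qquad Nh^k/\log N\to\infty .$$

For a fixed $p\ge1$, we compare two costs on $\mathcal V\times\mathcal V$:
$$C(x,y)=d(x,y)^p,\qquad \tilde C(x,y)=(h\,SP(x,y))^p .$$
The inputs are probability vectors on $\mathcal V$ and may depend on the graph. We speak of *geodesic* WBs for $C$ and *hop-count* WBs for $\tilde C$. Set
$$\delta_N=h+\Big(\frac{\log N}{Nh^k}\Big)^{\frac2{k+1}},\qquad 
\theta_N=\min\Big\{\sqrt{\delta_N}\,\log^{3/2}N,\ \Big(\log\frac1{h\log N}\Big)^{-1}\Big\}.$$
Both tend to zero. By smoothness of $\mathcal M$, we can fix $\bar h=h(1+Kh^2)$ such that $\|x-y\|\le h$ implies $d(x,y)\le\bar h$.

**Lemma 1.** *There is $\eta\lesssim\delta_N$ such that, with probability at least $1-N^{-2}$,*
$$\frac{d(x,y)}{\bar h}\le SP(x,y)\le\frac{d(x,y)}{(1-\eta)h}+3\qquad\text{for all }x,y\in\mathcal V. \tag{2}$$
*In particular, $\|C-\tilde C\|_\infty\lesssim\delta_N$ entrywise.*

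Our main result is that $\tilde C$ is nevertheless highly degenerate.

**Theorem 2.** *Fix $r>0$ and let $E_r=\{(x,y):d(x,y)\ge r\}$. With probability at least $1-1/N$,*
$$\operatorname{rk}(\tilde C,E_r)\lesssim N\theta_N .$$

When $h\ge(\log N/N)^{2/(3k+1)}$, we have $\delta_N\le2h$ and the bound is $O(N\sqrt h\log^{3/2}N)$.

Now apply Theorem 1 to the set $X$ of atoms that send some mass to distance at least $r$ in every plan. Any other atom sends all of its mass to distance less than $r$ in one of the plans. This gives the following.

**Corollary 1.** *On the event of Theorem 2, for all $S$, all weights and inputs, and every hop-count WB $\tilde a$ with optimal plans $\pi_s$, there is $X\subset\mathcal V$ with*
$$|X|\le\dim(\tilde a)+KSN\theta_N,\qquad \tilde a(X)\ge1-\sum_s\pi_s\{d<r\}.$$
*In particular, an extreme WB supported at distance at least $r$ from the inputs has at most $KSN\theta_N$ atoms.*

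The circle shows how little room there is for a better bound valid in all dimensions.

**Proposition 1.** *Let $P$ be uniform on a circle of length one, with $p=S=2$ and $\lambda_1=\lambda_2=1/2$. With probability tending to one, there are inputs such that every hop-count WB is supported at distance at least $1/50$ from them and has at least $c\,(N\sqrt{h/\log N}+1/h)$ atoms.*

For $h\ge\sqrt{\log N/N}$, this matches Corollary 1 within a factor $\log^2N$. At the other end, let $h=\omega_N\log N/N$ with $\omega_N\to\infty$ arbitrarily slowly. Then it matches the second term of $\theta_N$ within a factor $O(\omega_N)$.

Geodesic WBs behave in the opposite way. The next statement is a discrete counterpart of the density bounds in [2, 3].

**Proposition 2.** *Let $p=2$ and fix $\lambda_1$. There are random variables $Z_N$, bounded in probability, such that for all inputs, every geodesic WB $a$ and every $X\subset\mathcal V$,*
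$$a(X)\le Z_N\,N\|b_1\|_\infty\,(|X|/N)^{1/4}.$$

We can now answer the question of consistency at $\epsilon=0$.

**Theorem 3.** *Let $p=2$, and fix $S$ and the weights. Assume that each $b_s$ converges weakly, in probability, to a deterministic measure $\nu_s$ on $\mathcal M$, and that $N\|b_1\|_\infty$ is bounded in probability. Assume also that no optimal plan from a WB of $(\nu_s)_s$ on $\mathcal M$ to one of the $\nu_s$ charges the diagonal. Then*
$$\min_{a,\tilde a}\|a-\tilde a\|_1\longrightarrow2\qquad\text{in probability},$$
*where $a$ ranges over the geodesic WBs and $\tilde a$ over the extreme hop-count WBs.*

The last assumption says that all the mass moves. For $S=2$ it holds whenever $\nu_1$ and $\nu_2$ have disjoint supports. Some such assumption is necessary, since identical inputs are their own barycenter for both costs.

**Sketch of proof of Theorem 2.** A *bundle* of size $m$ and length $L$ is an ordered family of graph paths $\gamma_1,\dots,\gamma_m$, each with $L$ edges, such that
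$$SP(\gamma_j(0),\gamma_i(t))\ge t+\mathbf 1_{j<i}\qquad\text{for all }i,j\text{ and }0\le t\le L. \tag{3}$$
In other words, each path stays in the Voronoi cell of its starting point, with ties going to the smaller index. Subfamilies and truncations of bundles are bundles. Put $L_0=\lfloor r/\bar h\rfloor$. Since $SP$ is integer-valued, slicing a dual potential produces bundles.

**Lemma 2.** *Assume (2). Suppose that the rows of a rigid matching of $\tilde C$ in $E_r$ lie in a ball of radius $R\ge h$. Then they can be split into $O(R/h)$ classes, each of which is the set of starting points of a bundle of length $L_0$.*

It remains to rule out large bundles.

**Lemma 3.** *(i) With probability at least $1-N^{-2}$, every bundle of length $L_0$ has size $O\big(Nh/\log\frac1{h\log N}\big)$.*

*(ii) There are constants $c_0,\alpha,K_0>0$ with the following property. Let $L=\lfloor c_0/\delta_N\rfloor$ and $R=L\bar h$, and suppose that $L\ge K_0\log^3N$. For each $o\in\mathcal M$, the probability that (2) holds and some bundle of length $L_0$ starting in $B(o,\alpha R)$ has size larger than $K_0NR^k(\log N/L)^{3/2}$ is at most $N^{-3}$.*

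For (i), we grow the cells one hop at a time. If there are many cells, most of them are thin, and a thin cell has a fair chance of finding no new vertex. For (ii), we show that it is hard for a cell even to remain thin. During $T$ steps, one can push it forward about $\sqrt T$ times without noticeably changing the law of the sample, and each push enlarges it. In both cases the probability is exponentially small in the size of the bundle, which pays for a union bound over all starting points.

Theorem 2 follows from these lemmas. Lemma 2, with a ball containing $\mathcal M$, and Lemma 3(i) give the second term of $\theta_N$. For the first term we may assume $L\ge K_0\log^3N$, since otherwise the trivial bound $N$ suffices. Cover $\mathcal M$ by $O(R^{-k})=o(N)$ balls of radius $\alpha R$. Lemmas 2 and 3(ii) give
$$\operatorname{rk}(\tilde C,E_r)\lesssim R^{-k}\cdot L\cdot NR^k(\log N/L)^{3/2}\lesssim N\sqrt{\delta_N}\log^{3/2}N .$$
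The failure probabilities add up to less than $1/N$.

## 5. Conclusion

Hop counts approximate geodesic distances uniformly, but away from the diagonal they have much smaller tropical rank. Extreme WBs are therefore sparse, and the consistency of the weights fails completely without regularization.

Two questions remain open. We have shown that the exponent $1/2$ is optimal only for $k=1$, and it may improve in higher dimension. Moreover, the limit of the entropic WBs as $\epsilon\to0$ on a fixed graph need not be extreme. For that limit, our results say only that it concentrates on $o(N)$ vertices unless the polytope of WBs has dimension of order $N$, under the assumptions of Theorem 3.

## A. Proofs

### A.1. Proof of Theorem 1

By averaging, there is an optimal plan $\bar\pi_s$ from $a$ to $b_s$ whose support contains those of all the others. View this support as a bipartite graph $G_s$, and let $q_s$ be the number of its components that meet $X$. Each of these components contains an edge of $E_s$. Choose one in each, and call them $(i_l,j_l)$.

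Given $\sigma\ne\mathrm{id}$, move the same small mass from every $(i_l,j_l)$ to $(i_{\sigma(l)},j_l)$. The new plan has the same marginals and charges an entry outside $G_s$, so its cost is strictly larger. Hence the matching is rigid, and $q_s\le\operatorname{rk}(C_s,E_s)$.

Consider the vectors $v$ supported on $X$ that sum to zero on each component of each $G_s$. Each of these $S$ systems of equations implies $\sum_iv_i=0$. The solutions thus form a space of dimension at least $|X|-1-\sum_s(q_s-1)$.

For such a $v$, there is a matrix $Q_s$ supported on $G_s$ with row sums $v$ and zero column sums. Indeed, alternating signs along a path of $G_s$ produce the difference of any two unit row vectors in one component. For small $|t|$, the tuple $(a+tv,(\bar\pi_s+tQ_s)_s)$ is feasible in (1). Its cost is affine in $t$ and minimal at $t=0$, hence constant. So $a+tv\in\mathcal B$ for small $t$ of both signs, and $\dim(a)\ge|X|-1-\sum_s(q_s-1)$. ∎

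### A.2. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The lower bound follows from the choice of $\bar h$. Set $\eta=K(\log N/Nh^k)^{2/(k+1)}$. For vertices $z,y$ with $d(z,y)>h$, let $y'=\exp_z(\rho_0\omega_0)$ be the point at distance $\rho_0=\min(d(z,y),2h)$ on a minimizing geodesic from $z$ to $y$. The set
$$\{\exp_z(\rho\omega):\ (1-\eta/2)h\le\rho\le h,\ \|\omega\|=1,\ \|\omega-\omega_0\|\le c\sqrt\eta\}$$
has $P$-mass $\gtrsim h^k\eta^{(k+1)/2}$. For $K$ large, with probability at least $1-N^{-2}$, it contains a vertex $z'$ for every pair $(z,y)$. This vertex is adjacent to $z$.

Interpolating in polar coordinates gives $d(z',y')^2\le(\rho_0-\rho)^2+\eta h^2$ if $c$ is small. So the step from $z$ to $z'$ reduces the distance to $y$ by at least $(1-\eta)h$ if $\rho_0=2h$, and by at least $h/2$ otherwise. After at most two steps of the second kind, one more edge reaches $y$. ∎

*Proof of Lemma 2.* Let $(x_i,y_i)_i$ be the matching and $\ell_i=SP(x_i,y_i)\ge r/\bar h$. By rigidity, the matching remains optimal when all unmatched entries are slightly decreased. Linear programming duality then gives numbers $f_i$ with
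$$SP(x_j,y_i)^p>\ell_i^p+f_j-f_i\qquad(j\ne i). \tag{4}$$
By (2), all hop counts are $O(1/h)$, and $SP(x_i,x_j)\lesssim R/h$. So (4) and the triangle inequality give $f_j-f_i\lesssim h^{1-p}R/h$ for all $i,j$.

Split the range of $f$ into $O(R/h)$ intervals of length $(r/\bar h)^{p-1}$. Order each resulting class by nonincreasing $f$. Within a class,
$$|f_j-f_i|\le\ell_i^{p-1}\le\ell_i^p-(\ell_i-1)^p .$$
Thus (4) gives $SP(x_j,y_i)>\ell_i-1$ for all $j$, and $SP(x_j,y_i)>\ell_i$ for $j<i$. By integrality, $SP(x_j,y_i)\ge\ell_i+\mathbf 1_{j<i}$. By the triangle inequality, the first $L_0$ edges of shortest paths from $x_i$ to $y_i$ satisfy (3). ∎

### A.3. Proof of Lemma 3(i)

Let $\Pi$ be a Poisson process of intensity $\mu=NP$. We use three standard facts; see [18] for background.

- **(P1)** Conditioned on having $N$ points, $\Pi$ has the law of $\mathcal V$. So any event is at most $3\sqrt N$ times more likely for $\mathcal V$ than for $\Pi$.
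- **(P2)** By Mecke's formula, the probability that some $m$-tuple of distinct points of $\Pi$ has a given property is at most $N^m\sup_{x_1,\dots,x_m}\mathbb P\big((x_i)_i\text{ has the property in }\Pi\cup\{x_1,\dots,x_m\}\big)$.
- **(P3)** Suppose that disjoint regions are inspected in turn, each chosen measurably from the points found earlier. Given the past, the points in the next region form a Poisson process of intensity $\mu$ on it.

Fix $x_1,\dots,x_m$ and set $Y_0^i=\{x_i\}$. Go through the pairs $(t,i)$, for $1\le t\le L_0$, in lexicographic order. Let $D_t^i$ be the set of points of $\mathcal M$ within Euclidean distance $h$ of $Y_{t-1}^i$ that belong to no earlier region. Put $Y_t^i=\Pi\cap D_t^i$.

Every vertex in $D_t^j$ is within $t$ hops of $x_j$. So if the $x_i$ start a bundle, (3) gives $\gamma_i(t)\in Y_t^i$ by induction, and every $Y_t^i$ is nonempty.

By (P3), the product $\prod_{t,i}\mathbf 1\{Y_t^i\ne\emptyset\}/(1-e^{-\mu(D_t^i)})$ has mean at most one, with the convention $0/0=0$. Moreover $\sum_{t,i}\mu(D_t^i)\le N$, and $v\mapsto\log(1-e^{-v})$ is increasing and concave. Therefore
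$$\mathbb P(\text{all }Y_t^i\ne\emptyset)\le\big(1-e^{-N/(mL_0)}\big)^{mL_0}\le\exp\big(-mL_0e^{-N/(mL_0)}\big).$$
For $m=\big\lceil N/\big(L_0\log\frac{L_0}{4\log N}\big)\big\rceil$, this is at most $N^{-4m}$. By (P1) and (P2), a bundle of this size exists in $\mathcal V$ with probability at most $3\sqrt N\,N^{-3m}\le N^{-2}$. Since $L_0\asymp1/h$ and $Nh/\log N\to\infty$, this $m$ has the stated order. ∎

### A.4. Growth in a layered system

This subsection contains the probabilistic part of Lemma 3(ii). Let $\Omega$ be the unit sphere of $\mathbb R^k$, with uniform probability $d\omega$. Here $\Pi$ is a Poisson process of intensity $\mu=du\,d\omega$ on $\mathbb R\times\Omega$. For $z=(u,\omega)$, write $z+\tau=(u+\tau,\omega)$. The *fibers* of a set are its sections at fixed $\omega$.

Let $A_0,A_1,\dots$ be disjoint Borel sets whose fibers are intervals of length at most $N$. A set $W\subset A_t$ is *low* if $z\in W$, $\tau\ge0$ and $z-\tau\in A_t$ imply $z-\tau\in W$. Unions of low sets are low, and the difference of two low sets has interval fibers.

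A *layered system* with parameter $\beta\in(0,1]$ assigns measurably to each $z\in A_{t-1}$ a set $\mathcal N(z)\subset A_t$ such that:

- **(L1)** $\mathcal N(z)$ is low.
- **(L2)** If $z'\in\mathcal N(z)$, $\tau\ge0$ and $z+\tau\in A_{t-1}$, then $z'+\beta\tau\in\mathcal N(z+\tau)$.

We write $\mathcal N(Y)=\bigcup_{z\in Y}\mathcal N(z)$.

**Lemma 4.** *There are absolute constants $c_1,K_1>0$ such that the following holds. Assume $K_1\log^2N\le T\le N$ and $\beta^T\ge1/2$, and put $v=c_1T^{3/2}/\log N$. Fix a finite set $Y_0\subset A_0$ and low sets $W_t\subset A_t$, and define*
$$D_t=\mathcal N(Y_{t-1})\setminus W_t,\qquad Y_t=\Pi\cap D_t. \tag{5}$$
*Then the event $\mathcal E=\{Y_T\ne\emptyset,\ \sum_{t=1}^T\mu(D_t)\le v\}$ has probability at most $2/3$.*

*Proof.* Since the layers are disjoint, we may use at step $t$ an independent copy $\Pi_t$ of the whole process $\Pi$.

*Step 1: the perturbation.* Let $w_t\in[0,1]$ be the measure of the set of $\omega$ at which the fiber of $D_t$ has positive length. We read $1/w_t$ as $0$ when $w_t=0$. Call $t$ *good* if $Y_t+1/w_t\subset D_t$. The fibers of $D_t$ are intervals, so
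$$\mu\{z\in D_t:\ z+1/w_t\notin D_t\}\le1 .$$
Given the past, $t$ is therefore good with probability at least $1/e$.

Let $\zeta_t$ be independent Bernoulli variables of mean $q=1/(10\sqrt T)$, independent of the processes. Define
$$\tau_0=0,\qquad\tau_t=\beta\tau_{t-1}+\zeta_t\mathbf 1_{t\text{ good}}/w_t,\qquad\Pi'_t=\Pi_t+\tau_t .$$
Let $D'_t,Y'_t,\mathcal E'$ be obtained by running (5) with the $\Pi'_t$, from the same $Y_0$ and $W_t$.

*Step 2: the law changes little.* Condition on $(\Pi_u,\zeta_u)_{u<t}$. If $\zeta_t=0$, then $\Pi'_t$ has the law of $\Pi$, by translation invariance. If $\zeta_t=1$, then $\Pi'_t$ is one of two translates of $\Pi_t$ by predetermined amounts, so its law is at most twice that of $\Pi$.

The conditional law of $\Pi'_t$ thus has a density in $[1-q,1+q]$ with respect to the law of $\Pi$. By averaging, the same is true given only $(\Pi'_u)_{u<t}$. Such a density has relative entropy at most $q^2$. The chain rule and Pinsker's inequality yield
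$$|\mathbb P(\mathcal E')-\mathbb P(\mathcal E)|\le\sqrt{q^2T/2}\le1/10. \tag{6}$$

*Step 3: the regions grow.* We claim that
$$D_t+[0,\beta\tau_{t-1}]\subset D'_t,\qquad Y_t+\tau_t\subset Y'_t .$$
The second inclusion holds at time $0$. Assume it at time $t-1$, and let $z'\in D_t$. By (L2), $z'+\beta\tau_{t-1}\in\mathcal N(Y'_{t-1})$. By (L1), the whole segment $z'+[0,\beta\tau_{t-1}]$ lies in $\mathcal N(Y'_{t-1})$. It avoids $W_t$, because $W_t$ is low and $z'\notin W_t$. This proves the first inclusion at time $t$. The second follows, since $Y_t+\zeta_t\mathbf 1_{t\text{ good}}/w_t\subset D_t$.

In particular $\mu(D'_t)\ge\beta\tau_{t-1}w_t$. Using $\beta^T\ge1/2$, we obtain
$$\sum_{t=1}^T\mu(D'_t)\ge\frac12\sum_{1\le u<t\le T}\zeta_u\mathbf 1_{u\text{ good}}\frac{w_t}{w_u}. \tag{7}$$

*Step 4: $\mathcal E$ and $\mathcal E'$ are almost disjoint.* We have $\mu(D_t)\le Nw_t$. So the probability that $w_t<N^{-3}$ and $Y_t\ne\emptyset$ for some $t$ is at most $TN^{-2}\le1/N$. The number of good times dominates a binomial variable with parameters $T$ and $1/e$. Hence, outside an event of probability $o(1)$, the event $\mathcal E$ implies that all $w_t\in[N^{-3},1]$ and that at least $T/4$ times are good.

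Condition on processes $(\Pi_t)_t$ with these two properties. The $\zeta_t$ remain independent Bernoulli variables. Sort the good times into $\Lambda=\lceil3\log_2N\rceil+1$ classes according to the dyadic range of $w_t$. For good $u$, let $n_u$ count the later good times in its class. By convexity,
$$\sum_un_u\ge\frac T8\Big(\frac T{4\Lambda}-1\Big)\ge\frac{T^2}{64\Lambda}.$$

The right side of (7) is at least $Z/4$, where $Z=\sum_u\zeta_un_u$. This variable has mean $\bar Z\ge T^{3/2}/(640\Lambda)$ and variance at most $T\bar Z$. For $K_1$ large, Chebyshev's inequality gives
$$\mathbb P(Z\le\bar Z/2)\le2560\,\Lambda/\sqrt T\le1/20 .$$
Choose $c_1$ so that $v\le T^{3/2}/(5120\Lambda)$. Then $Z>\bar Z/2$ excludes $\mathcal E'$, so $\mathbb P(\mathcal E\cap\mathcal E')\le1/10$. Together with (6), this gives $2\mathbb P(\mathcal E)\le1+2/10$. ∎

A *layered path* is a sequence $\gamma(0)\in A_0$, $\gamma(t)\in\Pi\cap\mathcal N(\gamma(t-1))$.

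**Lemma 5.** *Let $T,v$ be as in Lemma 4, and suppose that $\mu(A_1\cup\dots\cup A_{JT})\le mJv/6$. Fix $z_1,\dots,z_m\in A_0$. Consider the event that there are layered paths $\gamma_i$ of length $JT$ from the $z_i$ such that, for $j<i$, no layered path from $z_j$ meets $\gamma_i$. This event has probability at most $e^{-mJ/18}$.*

*Proof.* For $i=1,\dots,m$ in turn, run (5) for $JT$ steps from $Y_0^i=\{z_i\}$, with the low sets
$$W_t^i=\bigcup_{j<i}\mathcal N(Y_{t-1}^j).$$
The regions $D_t^i$ are pairwise disjoint, and the $W_t^i$ are determined by earlier runs. Every point of $\Pi\cap W_t^i$ is reached by a layered path from some $z_j$ with $j<i$. On the event considered, induction on $t$ therefore gives $\gamma_i(t)\in Y_t^i$.

Cut each run into $J$ blocks of $T$ steps. Call a block *thin* if its last set $Y_t^i$ is nonempty and its regions have total measure at most $v$. By (P3) and Lemma 4, each block is thin with probability at most $2/3$ given all earlier blocks.

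On the event considered, the bound on the total measure leaves room for at most $mJ/6$ blocks that are not thin. By the Azuma–Hoeffding inequality, having at least $5mJ/6$ thin blocks has probability at most $e^{-2mJ/36}$. ∎

### A.5. Proof of Lemma 3(ii)

Note that $R\le2c_0$. Choose $c_0$ so small that $2L\le L_0$, that $10R$ is less than the injectivity radius, and that $2L(\bar h-(1-\eta)h)\le h$.

*Step 1: placing paths in common layers.* Assume (2), and consider a bundle of size $1056\,m$ with starting points $x_j\in B(o,\alpha R)$. The integer $m$ is chosen in Step 3. Put $\psi(z)=\min_jd(x_j,z)$.

The *lag* $t\bar h-\psi(\gamma_i(t))$ starts at zero. It is nondecreasing, because $\psi$ is 1-Lipschitz. By (2) and (3), $\psi(\gamma_i(t))\ge(1-\eta)h(t-3)$, so the lag is at most $4h$ for $t\le2L$.

Take 32 consecutive intervals of length $L'=\lfloor L/32\rfloor$ in $[L,2L]$. On one of them, the lag of $\gamma_i$ grows by at most $h/8$. It then stays in $[\phi,\phi+h/4)$ for one of the 33 values $\phi\in\{0,h/8,\dots,4h\}$. Since $32\cdot33=1056$, some $m$ paths share the same interval $[t_0,t_0+L']$ and the same $\phi$. These paths satisfy
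$$\gamma_i(t_0+t)\in A_t:=\{z:\ (t_0+t)\bar h-\psi(z)\in[\phi,\phi+h/4)\},\qquad0\le t\le L' .$$
The sets $A_t$ are disjoint and depend only on $(x_j)_j$, $t_0$ and $\phi$.

*Step 2: the layers form a layered system.* This step is deterministic and holds for any points $x_j\in B(o,\alpha R)$. For $z\in A_{t-1}$, put $\mathcal N(z)=\{z'\in A_t:\|z'-z\|\le h\}$.

For $\alpha\le1/10$, the layers and their $2\bar h$-neighborhoods lie in the annulus $U=\{R/2<d(o,\cdot)<3R\}$. Let $e=\nabla d(o,\cdot)$ be the radial unit field. On $U$, each $d(x_j,\cdot)$ is smooth with Hessian $O(1/R)$, and its gradient is within $O(\alpha)$ of $e$. Fix $\alpha$ so that this difference is at most $1/10$. Then $\psi$ increases along every ray from $o$ inside $U$.

In polar coordinates $z=\exp_o(\rho\omega)$, write $NP=g\,d\rho\,d\omega$. The function $g$ is the product of $N\rho^{k-1}$, the sampling density and a smooth positive Jacobian. So $\log g$ is locally $O(1/R)$-Lipschitz on $U$.

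Replace $\rho$ by $u=\int_{R/2}^\rho g$, so that $NP=du\,d\omega$. The fibers of $A_t$ are then intervals of length $O(NR^k)$, which is at most $N$ for small $c_0$. The curve $\tau\mapsto z+\tau$ has velocity $\xi=e/g$. Viewed in the ambient space, this field satisfies
$$\|\xi(z')-\xi(z)\|\lesssim\|\xi(z)\|/L\qquad\text{for }z'\in\mathcal N(z). \tag{8}$$

Let $z'\in\mathcal N(z)$, and let $x_j$ be a starting point nearest to $z$. The definition of the layers and Taylor's formula give
$$\tfrac34h\le\psi(z')-\psi(z)\le d(x_j,z')-d(x_j,z)\le\langle z'-z,e(z)\rangle+\tfrac h{10}+O(h/L).$$
Hence $\langle z'-z,\xi(z)\rangle\ge h\|\xi(z)\|/2$. By (8), for $\beta=1-K/L$ with $K$ a large constant,
$$0<\beta\,\langle z'-z,\xi(z')\rangle<\langle z'-z,\xi(z)\rangle. \tag{9}$$

Move $z'$ backward along its fiber in $A_t$. By the first inequality in (9), its distance to $z$ has negative derivative whenever it is at most $h$. This proves (L1).

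Next, move the pair as $(z+\tau,z'+\beta\tau)$, for as long as $z+\tau\in A_{t-1}$. While the two points are within distance $h$, we have
$$\psi(z')\le\psi(z'+\beta\tau)\le\psi(z+\tau)+\bar h,$$
so $z'+\beta\tau\in A_t$. The second inequality in (9) then applies to the moving pair and shows that their distance has negative derivative. It therefore never exceeds $h$, which proves (L2).

*Step 3: the union bound.* Set
$$J=\lceil2\cdot10^4\log N\rceil,\qquad T=\lfloor L'/J\rfloor\asymp L/\log N,\qquad m=\Big\lceil\frac{6NP(B(o,3R))}{Jv}\Big\rceil .$$
For $K_0$ large, $T$ and $\beta$ satisfy the assumptions of Lemma 4. We have $Jv\asymp(L/\log N)^{3/2}$. Also $L\le Nh^k$, so $NR^k\ge L^2$ and the rounding in $m$ is harmless. Thus $m\lesssim NR^k(\log N/L)^{3/2}$.

By (3), the $m$ paths selected in Step 1 realize the event of Lemma 5, with $z_i=\gamma_i(t_0)$. That event is specified by the pair $(t_0,\phi)$ and by the $1057\,m$ distinct vertices $x_j,z_i$. None of these vertices lies in $A_1\cup\dots\cup A_{JT}$, so adding them to $\Pi$ does not affect the event. By (P1), (P2) and Lemma 5, the probability that (2) holds and such a bundle exists is at most
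$$3\sqrt N\cdot1056\cdot N^{1057m}e^{-mJ/18}\le N^{-3}.\qquad∎$$

### A.6. Proof of Prop. 1

Use arc length as a coordinate. Vertices are adjacent when their distance is at most some $h'=h(1+o(1))$. With probability tending to one, all gaps between vertices are shorter than $h/2$. Let $F(u)$ be the last vertex in $(u,u+h']$. For vertices $y<x$ in $[0,1/4]$,
$$SP(y,x)=\min\{t:F^t(y)\ge x\}.$$

Put $\Delta=KN^{-1}\sqrt{\log N/h}$ and $q=\max(1,\lfloor h/(2\Delta)\rfloor)$. Define $z_{tq+j}=F^t(j\Delta)$ for $0\le j<q$ and $1\le t\le1/(5h)$. We claim that $z_i$ is strictly increasing in $i$, with probability tending to one. This is clear if $q=1$.

For $q\ge2$, consider first the Poisson process. Along one orbit, the deficits $u+h'-F(u)$ can be coupled to independent exponential variables of mean $1/N$ until one of them reaches $h'/2$, because the intervals searched are disjoint until then. Since $\log N=o(1/h)$, Bernstein's inequality shows that for $K$ large, with probability at least $1-N^{-2}$,
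$$|F^t(j\Delta)-j\Delta-t(h'-1/N)|<\Delta/2\qquad\text{for all }j,t .$$
As $q\Delta\le h'-1/N$, this implies the claim, and (P1) transfers it to $\mathcal V$. Since $F(z_i)=z_{i+q}$, we obtain
$$SP(z_i,z_j)=\lceil|j-i|/q\rceil. \tag{10}$$

Let $\ell=\lfloor1/(20h)\rfloor$ and $m=q\lfloor\ell/2\rfloor$. Take $b_1$ uniform on the $z_i$ and $b_2$ uniform on the $z_{i+2\ell q}$, for $q\le i<q+m$. Glue any two feasible plans into a random triple $(z_i,x,z_j)$. By (10) and Jensen's inequality,
$$\tfrac12\,\mathbb E\big[SP(z_i,x)^2+SP(x,z_j)^2\big]\ge\mathbb E\Big[\Big(\frac{j-i}{2q}\Big)^2\Big]\ge\ell^2 .$$
The value $\ell^2$ is attained by $j=i+2\ell q$ and $x=z_{i+\ell q}$. Every optimizer therefore satisfies $j=i+2\ell q$ and $SP(z_i,x)=SP(x,z_j)=\ell$ almost surely.

If one atom $x$ served two indices $i<i'$, we would have $SP(z_i,z_{i'+2\ell q})\le2\ell$, against (10). So there are at least $m\gtrsim N\sqrt{h/\log N}+1/h$ atoms. Each input has diameter at most $\ell/2$ in hops, so each atom is at least $\ell/2$ hops from both inputs. By (2), it is at distance at least $1/50$ from them. ∎

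### A.7. Proofs of Prop. 2 and Theorem 3

*Proof of Prop. 2.* Constants may now depend on $\lambda_1$. Let $x$ be an atom of $a$, and take any $y_s$ with $\pi_s(x,y_s)>0$. Then $x$ minimizes $\sum_s\lambda_sd(\cdot,y_s)^2$ over $\mathcal V$, since otherwise moving a little mass would improve (1).

Write $y_s=\exp_x(v_s)$ with $\|v_s\|=d(x,y_s)$, and let $\bar v=\sum_s\lambda_sv_s$. The squared distance on a compact manifold is uniformly semiconcave [19]:
$$d(\exp_xw,y_s)^2\le d(x,y_s)^2-2\langle v_s,w\rangle+K\|w\|^2 .$$
So no vertex has the form $\exp_xw$ with $\|w-\bar v/K\|<\|\bar v\|/K$. Taking $K$ large, we find an open ball of radius $c\|\bar v\|$ inside $B(x,\|\bar v\|)$ that contains no vertex.

Let $\rho(x)$ be the supremum of the $t\le\operatorname{diam}\mathcal M$ for which $B(x,t)$ contains an empty open ball of radius $ct$. We have shown that $\|\bar v\|\le\rho(x)$. Keep $v_2,\dots,v_S$ fixed and let $y_1$ vary. All partners of $x$ under $\pi_1$ then lie in one ball of radius $O(\rho(x))$, because the exponential map is uniformly Lipschitz on bounded sets.

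For $t$ in a given dyadic range, an empty ball as above contains one of $O(1)$ balls of comparable radius determined by $x$. Summing over these ranges gives $\mathbb P(\rho(x)>t\mid x)\lesssim e^{-cNt^k}$ for $t\ge N^{-1/k}$.

Cover $\mathcal M$ by $O(N)$ deterministic balls $Q$ of radius $N^{-1/k}$, with $N^{-1/k}$-separated centers. Let $n_Q$ be the number of vertices in $Q$. The partners of $x$ are covered by at most $m_x=K(1+N\rho(x)^k)$ of these balls. Both $\sum_Qn_Q^2$ and $\sum_{x\in\mathcal V}m_x^2$ have mean $O(N)$.

Finally, $a(X)$ is at most the $b_1$-mass of the partners of $X$. Two applications of the Cauchy–Schwarz inequality give
$$a(X)\le\|b_1\|_\infty\Big(\sum_{x\in X}m_x\Big)^{1/2}\Big(\sum_Qn_Q^2\Big)^{1/2}\le\|b_1\|_\infty|X|^{1/4}\Big(\sum_{x\in\mathcal V}m_x^2\Big)^{1/4}\Big(\sum_Qn_Q^2\Big)^{1/2}.$$
Take $Z_N=(N^{-1}\sum_xm_x^2)^{1/4}(N^{-1}\sum_Qn_Q^2)^{1/2}$. ∎

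*Proof of Theorem 3.* Fix $\kappa>0$. We claim that there is $r>0$ with the following property. If $\mathcal V$ is $r$-dense, $\|C-\tilde C\|_\infty\le r$, and each $b_s$ is within Wasserstein distance $r$ of $\nu_s$, then every solution of (1) for $\tilde C$ satisfies $\sum_s\pi_s\{d<r\}\le\kappa$.

Otherwise, take counterexamples with $r\to0$ and extract weak limits of the plans. The limits share their first marginal and have second marginals $\nu_s$. They solve the barycenter problem on $\mathcal M$, because the costs converge uniformly and any competitor can be approximated on $\mathcal V$. By the portmanteau theorem, they give total mass at least $\kappa$ to $\{d\le r'\}$ for every $r'>0$, hence to the diagonal. This contradicts the assumption.

For this fixed $r$, the three conditions hold with probability tending to one. By Corollary 1, every extreme hop-count WB $\tilde a$ then gives mass at least $1-\kappa$ to a set $X$ of at most $KSN\theta_N$ vertices. By Prop. 2, the supremum of $a(X)$ over all such sets and all geodesic WBs tends to zero in probability. Since $\|a-\tilde a\|_1\ge2(\tilde a(X)-a(X))$ and $\kappa$ is arbitrary, the theorem follows. ∎
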